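# Convexification by an Idle Backward Noise and Its Applications to Doubly Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two values of a stochastic control problem with Lipschitz dynamics and a closed convex control domain. The classical value uses controls adapted to the driving Brownian motion $W$. The doubly stochastic value uses controls that also see the future of an independent Brownian motion $B$. The data involve neither $B$ nor the integrand of the backward integral. We prove that the closed attainable set of the doubly stochastic problem is convex. For a compact control domain and a running cost Lipschitz in the state, we approximate this set with order $1/2$ by iterating Hopf's formula in the adjoint variable, which determines the value. We then prove a rigidity theorem for smooth systems whose control domain is a convex body. The control is assumed to act on every coordinate, either through a bounded control-affine diffusion coefficient, or additively through the drift when the noise is additive. The two values agree for all horizons, initial states and convex costs if and only if the system is affine. Two examples are solved explicitly.

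## 1 Introduction

Backward doubly stochastic differential equations were introduced by Pardoux and Peng [10] to represent solutions of stochastic partial differential equations (SPDEs in short). Peng and Shi [11] coupled them with their mirror images, of which the simplest controlled form is

$$
y_t=x_0+\int_0^t f(y_s,v_s)\,ds+\int_0^t g(y_s,v_s)\,d\overrightarrow{W}_s-\int_0^t z_s\,d\overleftarrow{B}_s,\qquad 0\le t\le T. \tag{1.1}
$$

Here $W$ and $B$ are independent Brownian motions. The pair $(y_t,z_t)$ must be measurable with respect to $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$, the past of $W$ and the future of $B$. Maximum principles for doubly stochastic systems can be found in [5], [12], [14] and [15].

Zhang and Shi [15] work with two admissible sets. Their general theory uses the set $\mathcal U_{ad}$ of $\mathcal F_t$-measurable controls. Their application to SPDEs with a controlled elliptic operator uses the subset $\mathcal U^W_{ad}$ of $W$-adapted controls, for which $z=0$ and (1.1) is an Itô equation. They deduce the maximum principle for the second set (Theorem 8 of [15]) from the one for the first. This presupposes that a control which is optimal in the smaller set remains optimal in the larger one.

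We ask whether this holds in the most favourable case, where $B$ is *idle*: neither $B$ nor $z$ enters the coefficients or the cost. Set

$$
J(v)=\mathbb E\Big[\int_0^T l(t,y_t,v_t)\,dt+\Phi(y_T)\Big],\qquad V=\inf_{\mathcal U_{ad}}J,\qquad V^W=\inf_{\mathcal U^W_{ad}}J. \tag{1.2}
$$

Then $V^W$ is the value in Section 5 of [15] with $F=G=0$, $\varphi=\Phi$ and $\gamma(Y)=Y$. **Is $V=V^W$?** In other words, does doubly stochastic control contain classical stochastic control as a special case?

For an Itô equation an independent noise is useless, as one sees by conditioning on it. In (1.1), however, the controller can toss a coin made of future increments of $B$ and follow one of two strategies. When time passes these increments, the state must forget the coin, and the backward integral replaces the two trajectories by their average. We prove three results about this effect.

1. For Lipschitz dynamics, a closed convex control domain and continuous costs of quadratic growth, the closed set of attainable pairs (terminal state, cost bound) is convex (Theorem 3).
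2. If also the control domain is compact and $l$ is Lipschitz in the state, then $V$ is given by an iterated Hopf formula (Theorem 6). The formula involves only the first order Hamiltonian of the maximum principle, although the diffusion is controlled.
3. For the two classes of smooth systems described in the abstract, $V=V^W$ for all horizons, initial states and convex costs if and only if $f$ is affine and $g$ does not depend on the state (Theorem 11).

Thus the reduction fails for every nonlinear system in these classes. This concerns the values and the optimal controls. The first order necessary condition on $\mathcal U^W_{ad}$ is classical for our data and is not in question.

The closest earlier work corresponds to $g=0$, where (1.1) is a controlled backward SDE in reversed time. Karnam, Ma and Zhang [7] describe reachable sets of such equations as nodal sets. İşeri and Zhang [6] derive a set-valued Bellman equation for them and observe that these finite-dimensional sets are convex; see also [3] on viable sets. Theorem 3 is a counterpart of that observation for random terminal states.

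The coin is the splitting device of Aumann and Maschler [1]. Passing to the Legendre transform follows Cardaliaguet's treatment of games with asymmetric information [4]. For Hopf's formula see [2], and for the iteration of variational formulas see [13]. Dynamic programming with a doubly stochastic cost and an Itô state equation is studied in [9]. We know of no earlier comparison of $V$ with $V^W$, and no formula for $V$ when $g\neq0$.

Section 2 contains the assumptions and basic estimates. Sections 3, 4 and 5 prove the three results in turn. Section 6 solves a linear quadratic example and a nonlinear one.

## 2 Statement of the problems

Let $W$ and $B$ be the coordinate processes on a product of two Wiener spaces, with $W$ of dimension $d$. We write $\mathcal F^B_{s,t}=\sigma(B_r-B_s:s\le r\le t)$ and complete all $\sigma$-fields. Forward integrals, written $dW$ from now on, are Itô integrals for the filtration $(\mathcal F^W_t\vee\mathcal F^B_{0,T})_t$.

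The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For matrices, $A:A'=\operatorname{tr}(A^\top A')$. The space $M^2$ consists of the jointly measurable processes $v$ such that $v_t$ is $\mathcal F_t$-measurable and $\|v\|_M^2=\int_0^T\|v_t\|^2dt<\infty$. The set $\mathcal U_{ad}$ consists of those with values in a domain $U\subset\mathbb R^k$. Put

$$
\mathcal H_t=L^2(\mathcal F^W_t;\mathbb R^n),\qquad \Pi_t=\mathbb E[\,\cdot\mid\mathcal F^W_T\vee\mathcal F^B_{t,T}].
$$

The contraction $\Pi_t$ integrates out the increments of $B$ on $[0,t]$. It commutes with forward integrals, and $\Pi_t\Pi_s=\Pi_t$ for $s\le t$.

All data are deterministic. The following assumption is always in force.

**(H1)** $U$ is nonempty, closed and convex. The maps $f:\mathbb R^n\times U\to\mathbb R^n$ and $g:\mathbb R^n\times U\to\mathbb R^{n\times d}$ are Lipschitz. The function $l$ is Borel and continuous in $(x,v)$, the function $\Phi$ is continuous, and
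$$
|l(t,x,v)|\le C(1+|x|^2+|v|^2),\qquad |\Phi(x)|\le C(1+|x|^2).
$$

In Section 4 we also assume:

**(H2)** $U$ is compact, and $l$ is Lipschitz in $x$, uniformly in $(t,v)$.

**Proposition 1.** *For each $v\in\mathcal U_{ad}$, equation (1.1) has a unique solution $(y,z)=(y^v,z^v)$ in $M^2\times M^2$. For $s\le t$,*

$$
y_t=\Pi_t\Big[y_s+\int_s^t f(y_r,v_r)\,dr+\int_s^t g(y_r,v_r)\,dW_r\Big], \tag{2.1}
$$

*and (2.1) with $s=0$ determines $y$ on every initial interval. Moreover,*

$$
\sup_t\|y_t\|+\|z\|_M\le C(1+\|v\|_M),\qquad \sup_t\|y^v_t-y^{v'}_t\|\le C\|v-v'\|_M. \tag{2.2}
$$

*Proof.* In reversed time, (1.1) is a backward doubly stochastic equation whose coefficients are Lipschitz in $y$ and independent of $z$. Such equations are uniquely solvable by Theorem 1.1 of [10]. Since $\Pi_t\int_s^t z_r\,d\overleftarrow B_r=0$, we have (2.1). Gronwall's lemma gives uniqueness for (2.1) and the estimates on $y$. The estimate on $z$ follows from (1.1) at $t=T$ and the Itô isometry. $\square$

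Let $\mathcal U_t$ be the admissible set for the horizon $t$. Its elements are defined on $[0,t]$ and do not depend on the increments of $B$ after $t$. For $v\in\mathcal U_t$ we have $y^v_t\in\mathcal H_t$, and we put

$$
c_t(v)=\mathbb E\int_0^t l(s,y^v_s,v_s)\,ds.
$$

By (H1) and (2.2), the map $v\mapsto(y^v_t,c_t(v))$ is continuous. Suppose a control in $\mathcal U_s$ leads to $\xi$ and is continued by $v\in\mathcal U^W_{ad}$. Then (2.1) shows that the state is continued by the solution $X^{s,\xi,v}$ of

$$
dX_r=f(X_r,v_r)\,dr+g(X_r,v_r)\,dW_r,\qquad X_s=\xi. \tag{2.3}
$$

**Definition 2.** The *attainable set* $\mathcal A_t$ is the closure in $\mathcal H_t\times\mathbb R$ of
$$
\{(y^v_t,c):v\in\mathcal U_t,\ c\ge c_t(v)\}.
$$
The set $\mathcal A^W_t$ is defined in the same way with $W$-adapted controls.

A family $\mathcal K_t\subset\mathcal H_t\times\mathbb R$, $0\le t\le T$, is *stable* if $(x_0,0)\in\mathcal K_0$ and, for all $s\le t$, $(\xi,c)\in\mathcal K_s$ and $v\in\mathcal U^W_{ad}$,
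$$
(X^{s,\xi,v}_t,c')\in\mathcal K_t\quad\text{whenever}\quad c'\ge c+\mathbb E\int_s^t l(r,X^{s,\xi,v}_r,v_r)\,dr.
$$

Both $(\mathcal A_t)$ and $(\mathcal A^W_t)$ are stable, by concatenation of controls and continuity of (2.3) in $\xi$. Since $\xi\mapsto\mathbb E\Phi(\xi)$ is continuous on $\mathcal H_T$,

$$
V=\inf\{c+\mathbb E\Phi(\xi):(\xi,c)\in\mathcal A_T\}, \tag{2.4}
$$

and likewise for $V^W$ and $\mathcal A^W_T$.

## 3 A convexity theorem for attainable sets of doubly stochastic control systems

**Theorem 3 (Convexity).** *Under (H1), every $\mathcal A_t$ is convex.*

*Proof.* The case $t=0$ is trivial. Let $t>0$ and $v\in\mathcal U_t$. The controls $\mathbb E[v_s\mid\mathcal F^W_T\vee\mathcal F^B_{0,t-\delta}]$ belong to $\mathcal U_t$, because $U$ is closed and convex. They tend to $v$ in $M^2$ as $\delta\downarrow0$, by martingale convergence. It therefore suffices to combine two controls $v^0,v^1\in\mathcal U_t$ that do not depend on the increments of $B$ after $t-\delta$. Their states $y^0,y^1$ have the same property, and are $W$-adapted on $[t-\delta,t]$.

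Fix $\theta\in(0,1)$, $u\in U$ and $\varepsilon\in(0,\delta)$. Choose an event $E\in\mathcal F^B_{t-\varepsilon,t}$ of probability $\theta$, and define $v\in\mathcal U_t$ by

$$
v_s=1_Ev^1_s+1_{E^c}v^0_s\quad(s\le t-\varepsilon),\qquad v_s=u\quad(s>t-\varepsilon).
$$

Multiplication by $1_E$ commutes with forward integrals, and with $\Pi_s$ for $s\le t-\varepsilon$. Hence (2.1) gives $y^v_s=1_Ey^1_s+1_{E^c}y^0_s$ on $[0,t-\varepsilon]$.

By (2.2), $\sup_s\|y^v_s\|$ is bounded uniformly in $\varepsilon$. Apply (2.1) on $[t-\varepsilon,t]$, and use that $E$ is independent of $(W,y^i,v^i)$. We obtain

$$
\big\|y^v_t-\theta y^1_{t-\varepsilon}-(1-\theta)y^0_{t-\varepsilon}\big\|\le C\sqrt\varepsilon,
$$

$$
\big|c_t(v)-\theta c_{t-\varepsilon}(v^1)-(1-\theta)c_{t-\varepsilon}(v^0)\big|\le C\varepsilon .
$$

Letting $\varepsilon\downarrow0$ shows that $\theta(y^1_t,c_t(v^1))+(1-\theta)(y^0_t,c_t(v^0))\in\mathcal A_t$. $\square$

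In general $\mathcal A_T$ is strictly larger than the closed convex hull of $\mathcal A^W_T$, because averaging can also take place at intermediate times (see Section 6.1).

## 4 An iterated Hopf formula for the value of doubly stochastic control systems

Assume (H1) and (H2). Constants in this section depend only on the data. Define

$$
H(t,x,p,q)=\max_{v\in U}\{p\cdot f(x,v)+q:g(x,v)-l(t,x,v)\}. \tag{4.1}
$$

Up to signs, this is the Hamiltonian (3.3) of [15], optimized over the control. For $p\in\mathcal H_t$, write its martingale representation as

$$
p_r=\mathbb E[p\mid\mathcal F^W_r]=\mathbb Ep+\int_0^r q_s\,dW_s,\qquad r\le t.
$$

For $\phi:\mathcal H_t\to\mathbb R$, let $\phi^*(\xi)=\sup_p\{\langle p,\xi\rangle-\phi(p)\}$.

Take a partition $\pi:0=t_0<\dots<t_N=T$ of mesh $|\pi|$. Define $w_i:\mathcal H_{t_i}\to\mathbb R$ by $w_0(p)=p\cdot x_0$ and

$$
w_{i+1}(p)=\sup_{\eta\in\mathcal H_{t_i}}\Big\{\langle p,\eta\rangle-w_i^*(\eta)+\mathbb E\int_{t_i}^{t_{i+1}}H(r,\eta,p_r,q_r)\,dr\Big\}. \tag{4.2}
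$$

Each $w_i$ is convex and Lipschitz. Indeed, if $w_i$ is so, then $w_i^*$ is bounded below and has a nonempty bounded domain. The function $H$ is convex in $(p,q)$ with Lipschitz constant $C(1+|x|)$, so $w_{i+1}$ is convex and Lipschitz too.

Formula (4.2) is one step of Hopf's formula for the formal first order equation

$$
\partial_tw(t,p)=\mathbb E\,H\big(t,\nabla_pw(t,p),p_t,q_t\big),
$$

in which the adjoint variable is the space variable and the state is the gradient. We use this equation only through the recursion (4.2).

**Lemma 4.** *For each $v\in\mathcal U_{ad}$ there is $\eta\in\mathcal H_T$ such that*
$$
\|\eta-y^v_T\|\le C|\pi|^{1/2},\qquad w_N^*(\eta)\le c_T(v)+C|\pi|^{1/2}.
$$

*Proof.* Put $\eta_0=x_0$ and

$$
\zeta_{i+1}=\eta_i+\int_{t_i}^{t_{i+1}}f(\eta_i,v_r)\,dr+\int_{t_i}^{t_{i+1}}g(\eta_i,v_r)\,dW_r,\qquad \eta_{i+1}=\Pi_{t_{i+1}}\zeta_{i+1}.
$$

Then $\eta_i$ is obtained by applying $\Pi_{t_i}$ to the sum of $x_0$ and all these integrals up to $t_i$. Comparison with (2.1) gives

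$$
\|\eta_i-y_{t_i}\|^2\le C\sum_{j<i}\int_{t_j}^{t_{j+1}}\|\eta_j-y_r\|^2dr .
$$

By (1.1) and (2.2),
$$
\sum_j\int_{t_j}^{t_{j+1}}\|y_r-y_{t_j}\|^2dr\le C|\pi|(1+\|z\|_M^2)\le C|\pi|.
$$
The discrete Gronwall lemma now yields

$$
\max_i\|\eta_i-y_{t_i}\|^2+\sum_j\int_{t_j}^{t_{j+1}}\|\eta_j-y_r\|^2dr\le C|\pi|. \tag{4.3}
$$

Regard $\eta_i$ and $\zeta_i$ as elements of $\mathcal H_{t_i}$ depending on $B$, and let $\mathbb E^W$ denote integration in $W$ with $B$ fixed. For $p\in\mathcal H_{t_{i+1}}$, Itô's formula gives, almost surely,

$$
\mathbb E^W[p\cdot\zeta_{i+1}]=\mathbb E^W\Big[p\cdot\eta_i+\int_{t_i}^{t_{i+1}}\big(p_r\cdot f(\eta_i,v_r)+q_r:g(\eta_i,v_r)\big)dr\Big].
$$

By (4.1) and (4.2),

$$
\mathbb E^W[p\cdot\zeta_{i+1}]-w_{i+1}(p)\le w_i^*(\eta_i)+\mathbb E^W\int_{t_i}^{t_{i+1}}l(r,\eta_i,v_r)\,dr.
$$

The supremum of the left side over a countable dense set of $p$ is $w^*_{i+1}(\zeta_{i+1})$. Since $w^*_{i+1}$ is a countable supremum of continuous affine functions, Jensen's inequality gives $\mathbb Ew^*_{i+1}(\eta_{i+1})\le\mathbb Ew^*_{i+1}(\zeta_{i+1})$.

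Now $w_0^*(x_0)=0$, and $\eta_N$ does not depend on $B$. Therefore

$$
w_N^*(\eta_N)\le\sum_i\mathbb E\int_{t_i}^{t_{i+1}}l(r,\eta_i,v_r)\,dr.
$$

By (4.3) and (H2), $\eta=\eta_N$ has the required properties. $\square$

In the converse direction each step makes an error of the order of its length, so the triangle inequality is not sufficient. We use the orthogonality of martingale increments.

**Lemma 5.** *Let $\mathcal K_t\subset\mathcal A_t$ be a stable family of closed convex sets. If $w_N^*(\eta)<\infty$, there is $(\xi,c)\in\mathcal K_T$ such that*
$$
\|\xi-\eta\|\le C|\pi|^{1/2},\qquad c\le w_N^*(\eta)+C|\pi|^{1/2}.
$$

*Proof.* On the sets $\mathcal A_t$, the norm $\|\xi\|$ is uniformly bounded and $c$ is uniformly bounded below. Put
$$
\sigma_i(p)=\sup\{\langle p,\xi\rangle-c:(\xi,c)\in\mathcal K_{t_i}\}.
$$
We construct $\varepsilon_i\ge|\pi|^{1/2}$ and $\delta_i\ge0$ such that

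$$
w_i(p)\le\sigma_i(p)+\varepsilon_i\|p\|+\delta_i,\qquad p\in\mathcal H_{t_i}. \tag{4.4}
$$

Let $\mathbb B$ be the closed unit ball of $\mathcal H_{t_i}$. It is weakly compact, so the convex set $\mathcal K_{t_i}+(\varepsilon_i\mathbb B\times\{-\delta_i\})$ is closed. This set is the epigraph of a proper convex function whose conjugate is the right side of (4.4). By the Fenchel–Moreau theorem, (4.4) is equivalent to

$$
\operatorname{epi}w_i^*\subset\mathcal K_{t_i}+(\varepsilon_i\mathbb B\times\{-\delta_i\}). \tag{4.5}
$$

For $i=0$, take $\varepsilon_0=|\pi|^{1/2}$ and $\delta_0=0$.

Suppose (4.5) holds, and write $s=t_i$, $t=t_{i+1}$, $h=t-s$. Fix $p\in\mathcal H_t$ and $\eta$ with $w_i^*(\eta)<\infty$. There is $\xi$ with $\|\xi-\eta\|\le\varepsilon_i$ and $(\xi,w_i^*(\eta)+\delta_i)\in\mathcal K_s$. By measurable selection, choose a $W$-adapted maximizer $v_r$ in $H(r,\eta,p_r,q_r)$, and let $X=X^{s,\xi,v}$. Then

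$$
\|X_r-\eta\|\le\varepsilon_i+C\sqrt h\le(1+C)\varepsilon_i,\qquad s\le r\le t.
$$

Stability, Itô's formula and the Lipschitz conditions give, with $K$ depending only on the data,

$$
\begin{aligned}
\sigma_{i+1}(p)&\ge\langle p,X_t\rangle-w_i^*(\eta)-\delta_i-\mathbb E\int_s^tl(r,X_r,v_r)\,dr\\
&\ge\langle p,\eta\rangle-w_i^*(\eta)+\mathbb E\int_s^tH(r,\eta,p_r,q_r)\,dr\\
&\qquad-\delta_i-\varepsilon_i\|p_s\|-K\varepsilon_i\int_s^t(1+\|p_r\|+\|q_r\|)\,dr.
\end{aligned}
$$

We have $\int_s^t\|q_r\|dr\le\sqrt h\,\|p-p_s\|$. Since $p_s$ and $p-p_s$ are orthogonal,

$$
\|p_s\|+K\sqrt h\,\|p-p_s\|\le\sqrt{1+K^2h}\,\|p\|.
$$

Taking the supremum over $\eta$ proves (4.4) at step $i+1$, with

$$
\varepsilon_{i+1}=\big(1+(K+K^2)h\big)\varepsilon_i,\qquad\delta_{i+1}=\delta_i+Kh\varepsilon_i.
$$

Hence $\varepsilon_N+\delta_N\le C|\pi|^{1/2}$, and (4.5) for $i=N$ is the assertion. $\square$

**Theorem 6 (Iterated Hopf formula).** *Assume (H1) and (H2). The Hausdorff distance between $\mathcal A_T$ and $\operatorname{epi}w_N^*$ is at most $C|\pi|^{1/2}$. As $|\pi|\to0$, the functions $w_N$ converge to a function $w$, with*
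$$
|w_N(p)-w(p)|\le C|\pi|^{1/2}(1+\|p\|),
$$
*and*

$$
V=\inf_{\xi\in\mathcal H_T}\{w^*(\xi)+\mathbb E\Phi(\xi)\}. \tag{4.6}
$$

*In particular, $V$ depends on $(U,f,g,l)$ only through $H$.*

*Proof.* By Theorem 3, Lemma 5 applies to $\mathcal K_t=\mathcal A_t$. Together with Lemma 4, this bounds the Hausdorff distance.

Put $w(p)=\sup\{\langle p,\xi\rangle-c:(\xi,c)\in\mathcal A_T\}$. The function $w_N$ is the same supremum over $\operatorname{epi}w_N^*$, which gives the second estimate. Since $\mathcal A_T$ is closed and convex, it equals $\operatorname{epi}w^*$. Now (4.6) follows from (2.4). $\square$

**Corollary 7.** *Under (H1) and (H2), $(\mathcal A_t)$ is the smallest stable family of closed convex sets. Hence $\mathcal A_t=\mathcal A^W_t$ for all $t$ if and only if all the sets $\mathcal A^W_t$ are convex.*

*Proof.* If $(\mathcal K_t)$ is such a family, so is $(\mathcal K_t\cap\mathcal A_t)$. Lemmas 4 and 5, with horizon $t$, place every point of $\mathcal A_t$ within $C|\pi|^{1/2}$ of $\mathcal K_t$. Let $|\pi|\to0$. The second assertion follows from the first and Theorem 3. $\square$

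## 5 A rigidity theorem for the two classes of admissible controls

We now fix the system $(U,f,g)$ and let the horizon, the initial state and the costs vary. Corollary 7 does not decide when $V=V^W$, since the terminal cost sees only the law of the terminal state. We assume:

**(A1)** $U$ is compact and convex with nonempty interior. The maps $f$ and $g$ are of class $C^3$, with bounded derivatives of orders one to three.

The control must also act on the system. We assume one of the following.

**(A2)** $g$ is bounded and $g(x,v)=g_0(x)+\sum_jv_jg_j(x)$. For every $x$ and $i\le n$ there is $e\in\mathbb R^k$ such that the $i$-th row is the only nonzero row of $\Gamma(x,e)=\sum_je_jg_j(x)$.

**(A2′)** $k=n$, $f(x,v)=b(x)+v$, and $g$ is constant.

For $n=1$, the last condition in (A2) only says that $g(x,\cdot)$ is nonconstant for each $x$. For $n=d=k$ it holds, for instance, when $g(x,v)=\sigma(x)+\operatorname{diag}(v)$.

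**Lemma 8.** *Assume (A1). Let $l$ be Lipschitz in $(x,v)$, uniformly in $t$, and let $\Phi$ be convex. Let $S_t\subset U$ be nonempty, closed, convex and piecewise constant in $t$, and put $\mathcal U^S=\{v\in\mathcal U^W_{ad}:v_t\in S_t\}$. Suppose that $V=V^W$ whenever $l$ is replaced by $l+\mu\operatorname{dist}(v,S_t)$ with $\mu>0$. Then for $v^\pm\in\mathcal U^S$, with states $X^\pm$,*

$$
\inf_{\mathcal U^S}J\le\frac{J(v^+)+J(v^-)}2-\Delta, \tag{5.1}
$$

*where*
$$
\Delta=\mathbb E\Big[\frac{\Phi(X^+_T)+\Phi(X^-_T)}2-\Phi\Big(\frac{X^+_T+X^-_T}2\Big)\Big].
$$

*Proof.* The controls $v^\pm$ pay no penalty. By Theorem 3 and (2.4), the penalized value $V$ is at most the right side of (5.1).

A convex function of quadratic growth has slopes of linear growth. Hence $J$ is Lipschitz on $\mathcal U^W_{ad}$, by (2.2). Let $\hat v_t$ be the projection of $v_t$ on $S_t$, and let $D$ be the diameter of $U$. For $v\in\mathcal U^W_{ad}$,

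$$
J(v)+\mu\,\mathbb E\int_0^T|v_t-\hat v_t|\,dt\ge J(\hat v)-C\|v-\hat v\|_M+\frac\mu D\|v-\hat v\|_M^2\ge\inf_{\mathcal U^S}J-\frac{C^2D}{4\mu}.
$$

This bounds the penalized value $V^W$ from below. Let $\mu\to\infty$. $\square$

**Lemma 9.** *Assume (A1) and (A2). Suppose that $V=V^W$ for all $T$ and $x_0$ whenever $\Phi(x)=\frac12|x-a|^2$ with $a\in\mathbb R^n$, and $l=l(t,v)$ is convex in $v$. Then $f$ is affine in $(x,v)$ and $g$ does not depend on $x$.*

*Proof.* We split the state during a short time $h$, let both copies move under a common constant control for a time $\tau$, and then average them.

*Step 1: a second order inequality.* Fix $x_0,a\in\mathbb R^n$ and $u\in U$. Let $\Xi_s(x)$ be the flow of (2.3) with the constant control $u$. Under (A1), the flow is twice continuously differentiable in $x$ in every $L^p$. Its derivatives solve the differentiated equations and have moments bounded uniformly in $x$; see [8]. For $\tau\ge0$, put

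$$
\Psi(x)=\tfrac12\mathbb E|\Xi_\tau(x)-a|^2,
$$
$$
Q=\mathbb E\big[\nabla\Xi_\tau(x_0)^\top\nabla\Xi_\tau(x_0)\big],\qquad R_{ij}=\mathbb E\big[(\Xi_\tau(x_0)-a)\cdot\partial_{ij}\Xi_\tau(x_0)\big].
$$

Then $\Psi$ is $C^2$ with derivatives of polynomial growth, and $\nabla^2\Psi(x_0)=Q+R$. We take $\tau$ so small that $Q$ is positive definite.

Fix an interior point $v_0$ of $U$ and a unit vector $e$ with $\Gamma=\Gamma(x_0,e)\neq0$. Put $\Sigma=\Gamma\Gamma^\top$ and

$$
\kappa(\theta)=\nabla\Psi(x_0)\cdot f(x_0,v_0+\theta e)+\tfrac12\nabla^2\Psi(x_0):(gg^\top)(x_0,v_0+\theta e).
$$

For small $\rho,h>0$, apply Lemma 8 with $T=h+\tau$ and

$$
\begin{aligned}
S_t&=\{v_0+\theta e:|\theta|\le\rho\},& l(t,v)&=-\kappa'(0)\,e\cdot(v-v_0)&&(t<h),\\
S_t&=\{u\},& l(t,v)&=0&&(t\ge h).
\end{aligned}
$$

Let $v\in\mathcal U^S$, with $v_t=v_0+\theta_te$ for $t<h$ and state $X$. The Markov property gives $\mathbb E\Phi(X_T)=\mathbb E\Psi(X_h)$. By Itô's formula and the uniform bounds $\mathbb E|X_t-x_0|^m\le C_mt^{m/2}$,

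$$
J(v)=\Psi(x_0)+\mathbb E\int_0^h\big(\kappa(\theta_t)-\kappa'(0)\theta_t\big)dt+o(h), \tag{5.2}
$$

uniformly in $v\in\mathcal U^S$.

Let $v^\pm$ correspond to $\theta_t\equiv\pm\rho$. Then $X^+_h-X^-_h=2\rho\,\Gamma W_h+O(h)$ in every $L^p$. Integrating $\nabla\Xi_\tau$ along a segment, we can write
$$
\mathbb E|\Xi_\tau(x)-\Xi_\tau(x')|^2=(x-x')^\top\widetilde Q(x,x')(x-x'),
$$
where $\widetilde Q$ is bounded and continuous and $\widetilde Q(x_0,x_0)=Q$. Conditioning on $\mathcal F^W_h$, we obtain

$$
\Delta=\tfrac18\mathbb E|X^+_T-X^-_T|^2=\tfrac12\rho^2h\,Q:\Sigma+o(h). \tag{5.3}
$$

Insert (5.2) and (5.3) in (5.1), cancel $\Psi(x_0)$, divide by $h$ and let $h\to0$. This gives

$$
\min_{|\theta|\le\rho}\{\kappa(\theta)-\kappa'(0)\theta\}\le\tfrac12\big(\kappa(\rho)+\kappa(-\rho)\big)-\tfrac12\rho^2\,Q:\Sigma.
$$

Expanding to second order in $\rho$, we get $\min(\kappa''(0),0)\le\kappa''(0)-Q:\Sigma$. Since $Q:\Sigma>0$, this forces $\kappa''(0)\ge Q:\Sigma$. As $g$ is affine in $v$,
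$$
\kappa''(0)=\nabla\Psi(x_0)\cdot f_{vv}(x_0,v_0)[e,e]+(Q+R):\Sigma .
$$
Therefore

$$
\nabla\Psi(x_0)\cdot f_{vv}(x_0,v_0)[e,e]+R:\Sigma\ge0. \tag{5.4}
$$

*Step 2: dependence on the control.* Take $\tau=0$. Then $R=0$, and $\nabla\Psi(x_0)=x_0-a$ is arbitrary. Hence $f_{vv}(x_0,v_0)[e,e]=0$ whenever $\Gamma(x_0,e)\ne0$. By (A2), these directions $e$ are dense. So $f$ is affine in $v$, and (5.4) reduces to $R:\Sigma\ge0$.

*Step 3: dependence on the state.* Choose $e$ as in (A2) for the index $i$. The only nonzero entry of $\Sigma$ is then $\Sigma_{ii}>0$. Thus $R_{ii}\ge0$ for all small $\tau$, and $R_{ii}=0$ at $\tau=0$.

The process $\eta=\partial_{ii}\Xi(x_0)$ starts from $0$ and satisfies

$$
d\eta=\big(f_x\eta+f_{xx}[\partial_i\Xi,\partial_i\Xi]\big)ds+\big(g_x\eta+g_{xx}[\partial_i\Xi,\partial_i\Xi]\big)dW.
$$

Apply Itô's formula to $(\Xi-a)\cdot\eta$ and differentiate its mean at $\tau=0$. We find

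$$
(x_0-a)\cdot\partial_{ii}f(x_0,u)+g(x_0,u):\partial_{ii}g(x_0,u)\ge0.
$$

Since $a$, $x_0$ and $u$ are arbitrary, $\partial_{ii}f=0$ and $g:\partial_{ii}g\ge0$ everywhere.

The second relation gives $\frac12\partial_{ii}|g|^2\ge|\partial_ig|^2$. The function $|g|^2$ is therefore convex in $x_i$. Being bounded, it is constant in $x_i$, and so $\partial_ig=0$.

The first relation gives $f=x_i\,\partial_if+f|_{x_i=0}$, with $\partial_if$ independent of $x_i$. Since $f$ is Lipschitz in $(x,v)$, letting $x_i\to\infty$ shows that $\partial_if$ is constant. Hence $f(x,v)=Ax+f(0,v)$, which is affine by Step 2. $\square$

**Lemma 10.** *Assume (A1) and (A2′). Suppose that $V=V^W$ for all $T$ and $x_0$ whenever $l$ is affine in $(x,v)$ plus a convex function of $v$, and $\Phi$ is convex and Lipschitz. Then $b$ is affine.*

*Proof.* Otherwise there are $x_0,\lambda\in\mathbb R^n$ and a unit vector $e$ such that $\beta=\lambda\cdot b$ satisfies $\nabla^2\beta(x_0)[e,e]<0$. Let $x^\perp$ be the orthogonal projection of $x-x_0$ on $e^\perp$. For large $\Lambda$, the function $\Lambda|x^\perp|^2-\beta(x)$ is strongly convex on a closed ball $O$ centred at $x_0$. Let $\Phi$ be the supremum of its tangent affine functions at the points of $O$. Then $\Phi$ is convex and Lipschitz, and

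$$
(\Phi+\beta)(x)=\Lambda|x^\perp|^2,\qquad x\in O. \tag{5.5}
$$

Take $T=h$, a segment $S_t=\{v_0+\theta e:|\theta|\le\rho\}\subset U$ with $\rho>0$, and $v^\pm=v_0\pm\rho e$. Let $\alpha$ be a smooth probability density supported in $(h-\tau,h)$, where $0<\tau<h$, and put
$$
l(t,x,v)=-\alpha'(t)\,\lambda\cdot x-\alpha(t)\,\lambda\cdot v.
$$
Itô's formula for $\alpha(t)\lambda\cdot X_t$ gives, for $v\in\mathcal U^S$,

$$
\mathbb E\int_0^hl(t,X_t,v_t)\,dt=\int_0^h\alpha(t)\,\mathbb E\beta(X_t)\,dt.
$$

As $\tau\to0$, the cost $J(v)$ therefore tends to $\mathbb E(\Phi+\beta)(X_h)$, uniformly in $v$. By Lemma 8, the oscillation of this limit over $\mathcal U^S$ is at least $\Delta$.

The noise is additive. So any two controls in $\mathcal U^S$ have states satisfying, pathwise,
$$
\sup_{t\le h}|X_t-X'_t|\le Ch,\qquad |X_h^\perp-(X'_h)^\perp|\le Ch^2.
$$
Also $\mathbb E|X_h^\perp|\le C\sqrt h$ and $P(X_h\notin O)\le Ch^2$, uniformly in the control. By (5.5), the oscillation is $O(h^{5/2})$.

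On the other hand, $X^+_h-X^-_h=2\rho he+O(h^2)$ pathwise. Convexity of $\Phi$, and strong convexity on $O$, give $\Delta\ge ch^2$ with $c>0$ for small $h$. This is a contradiction. $\square$

**Theorem 11 (Rigidity).** *Assume (A1), and either (A2) or (A2′). For costs satisfying (H1), the following are equivalent.*

*(i) $f$ is affine in $(x,v)$ and $g$ does not depend on $x$.*

*(ii) $V=V^W$ for all $T$, $x_0$ and $\Phi$, and all $l$ convex in $(x,v)$.*

*(iii) $V=V^W$ for all $T$ and $x_0$, all convex $\Phi$, and all $l$ convex in $(x,v)$.*

*Under (A2), if (i) fails, then $V<V^W$ for some $T$ and $x_0$, some $\Phi(x)=\frac12|x-a|^2$, and some $l=l(t,v)$ convex in $v$.*

*Proof.* Assume (i), so that both $f$ and $g$ are affine. Let $v\in\mathcal U_{ad}$, and put $\bar v_t=\Pi_Tv_t$ and $\bar y_t=\Pi_Ty_t$. Then $\bar v\in\mathcal U^W_{ad}$. Applying $\Pi_T$ to (2.1) shows that $\bar y$ is the state of $\bar v$.

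Since $y_T\in\mathcal H_T$, we have $\bar y_T=y_T$. Jensen's inequality for $l$ now gives $J(\bar v)\le J(v)$, which proves (ii). Clearly (ii) implies (iii). The remaining assertions are Lemmas 9 and 10. $\square$

**Remark 12.** The doubly stochastic value is not determined by the controlled elliptic operator. Take $n=k=1$, $d=2$, $U=[1,2]$, $f=0$ and

$$
g^{(1)}(x,v)=v\,(1,0),\qquad g^{(2)}(x,v)=v\,(\cos x,\sin x).
$$

Both systems have the operator $\frac12v^2\partial_{xx}$, so they give the same equation (5.1) of [15] when $F=G=0$. For the costs of Lemma 9, both satisfy

$$
J(v)=\tfrac12(x_0-a)^2+\mathbb E\int_0^T\big(\tfrac12v_t^2+l(t,v_t)\big)dt,\qquad v\in\mathcal U^W_{ad}.
$$

By Theorem 11, one of these problems has $V^{(2)}<V^W=V^{(1)}$.

## 6 Applications

We compute $V$ in two cases with $n=d=k=1$. Both satisfy (H1), which is all that Theorem 3 requires.

### 6.1 Example 1

Let $U=[-1,1]$, $T=1$, $x_0=0$ and

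$$
dy_t=v_t\,dW_t-z_t\,d\overleftarrow B_t,\qquad J(v)=\mathbb E\Big[y_1^2-\int_0^1y_t^2\,dt\Big].
$$

By (2.1), $y_t=\int_0^t\Pi_tv_s\,dW_s$. Hence

$$
J(v)=\int_0^1\Big(\|\Pi_1v_s\|^2-\int_s^1\|\Pi_tv_s\|^2dt\Big)ds. \tag{6.1}
$$

On $\mathcal U^W_{ad}$ this equals $\int_0^1s\|v_s\|^2ds$. The classical problem is thus strictly convex, with $V^W=0$ and the unique optimal control $v=0$.

On $\mathcal U_{ad}$, (6.1) gives $J\ge-\frac12$. The controls $v=\pm1$ attain $(\pm W_1,-\frac12)$, so $(0,-\frac12)\in\mathcal A_1$ by Theorem 3. Therefore $V=-\frac12$.

No control attains this value. For almost every $s$, it would have to satisfy $\Pi_1v_s=0$, and $\|\Pi_tv_s\|=1$ for almost every $t\in(s,1)$. This is impossible, because $\Pi_t\to\Pi_1$ strongly as $t\uparrow1$.

Now extend the horizon to $T=2$, with running cost $+y_t^2$ on $(1,2]$ and $\Phi=0$. Classically $\mathbb E\int_1^2y_t^2dt\ge\mathbb Ey_1^2$, so $c\ge0$ on the closed convex hull of $\mathcal A^W_2$. But $(0,-\frac12)\in\mathcal A_2$ by stability. A single convexification at the terminal time is therefore not enough.

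### 6.2 Example 2

We add a drift to the forward equation of Example 2 in [15]. Let $U=\mathbb R$ and $1\le\gamma<2$. Let $b$ be bounded and Lipschitz, and let $\Phi$ be convex with quadratic growth. Consider

$$
dy_t=b(y_t)\,dt+v_t\,dW_t-z_t\,d\overleftarrow B_t,\qquad J(v)=\mathbb E\Big[\int_0^T\frac{|v_t|^\gamma}\gamma\,dt+\Phi(y_T)\Big].
$$

We claim that

$$
V=\min\{\Phi(x_0+T\beta):\inf b\le\beta\le\sup b\}. \tag{6.2}
$$

Thus the value depends on the drift only through its range. The lower bound is Jensen's inequality, since $\mathbb Ey_T=x_0+\mathbb E\int_0^Tb(y_t)\,dt$.

For the upper bound, fix $a\in\mathbb R$, $\varepsilon\in(0,1)$ and $N\ge1$, and let $t_i=iT/N$. For $0<\delta<T/N$, let $\chi_i$ be a function of $W_{t_i+\delta}-W_{t_i}$ that equals $1$ with probability $1-\varepsilon$, and $1-1/\varepsilon$ otherwise. It is centred, so $\chi_i=\int_{t_i}^{t_i+\delta}\eta_s\,dW_s$ for some adapted $\eta$.

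Use the $W$-adapted control $v_s=(a-X_{t_i})\eta_s$ on each window $[t_i,t_i+\delta]$, and $v_s=0$ elsewhere, where $X$ is its state. The norm $\|v\|_M$ is bounded as $\delta\downarrow0$. By Hölder's inequality the running cost is $O(\delta^{1-\gamma/2})$, which tends to zero.

Moreover, $X_T=\Theta(\chi_0,\dots,\chi_{N-1})+O(\delta)$ uniformly in $\omega$. Here $\Theta$ alternates the jumps $x\mapsto x+(a-x)\chi_i$ with the flow of $\dot x=b(x)$. The bounded variable $\Theta(\chi_0,\dots,\chi_{N-1})$ has a mean $m$ that does not depend on $\delta$. It is independent of the increments of $W$ outside the windows, and these increments generate $\mathcal F^W_T$ in the limit $\delta\downarrow0$. Hence $X_T\to m$ weakly in $\mathcal H_T$.

By Theorem 3 the set $\mathcal A_T$ is weakly closed, so $(m,0)\in\mathcal A_T$. On $\{\chi_i=1\}$ we have $|X_s-a|\le T\sup|b|/N$ for $s\in[t_i+\delta,t_{i+1}]$. Consequently,

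$$
|m-x_0-Tb(a)|\le C(\varepsilon+1/N),
$$

where $C$ depends only on $b$ and $T$. It follows that $(x_0+Tb(a),0)\in\mathcal A_T$ for every $a$, and (2.4) gives (6.2).

For instance, take $b(x)=\sin x$, $x_0=0$ and $\Phi(x)=(x-T)^2$. Then $V=0$. Let $\phi$ solve $\dot\phi=\sin\phi$ with $\phi(T)=T$, so that $\phi(0)>0$. For every $W$-adapted control, Itô's formula gives
$$
\frac{d}{dt}\mathbb E|X_t-\phi(t)|^2\ge-2\,\mathbb E|X_t-\phi(t)|^2.
$$
Therefore $V^W\ge e^{-2T}\phi(0)^2>0=V$ for every horizon $T>0$.
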